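# WHILE PREDICTIONS ARE PENDING: THE OPTIMAL COMPETITIVE RATIO OF SCHEDULING UNDER INFERENCE LATENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scheduler whose job-size predictions take time $\tau$ to compute must work blindly until they arrive. For the total completion time of $n$ jobs, recent work places the resulting loss between $(n-1)\tau/2$ and $n\tau$, for deterministic algorithms on one machine, and identifies $\kappa=n\tau/\mathrm{OPT}$ as the governing parameter. We determine the optimal competitive ratio for every $\kappa$. On $m$ identical machines, as $n/m\to\infty$, it is

$$2-(1-\kappa/4)_+^2\quad\text{for randomized algorithms},\qquad \min\{2,\,1+\kappa/2\}\quad\text{for deterministic algorithms}.$$

Randomization therefore strictly helps whenever $0<\kappa<4$. One algorithm attains the entire randomized curve without knowing $\kappa$. It runs Round Robin with geometrically distributed head starts, and its analysis rests on a sum-of-squares identity. The matching lower bound holds against an oblivious adversary. We also find the exact worst-case additive loss for all $n\ge m$. With online arrivals on one machine, we show that this loss lies between $(n-2)\tau$ and $(n-1)\tau$, even with randomization.

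## 1 INTRODUCTION

Total completion time is minimized by Shortest Processing Time (SPT) when job sizes are known. When they are unknown, Round Robin (RR) is 2-competitive, and randomization does not improve this factor (Motwani et al., 1994). Learning-augmented algorithms use predicted sizes to do better (Purohit et al., 2018). Anonymous (2026) observed that the time $\tau$ needed to compute the predictions also enters the objective. Waiting for them costs $n\tau$, and no deterministic single-machine algorithm can guarantee a loss below $(n-1)\tau/2$. That paper leaves open oblivious adversaries, random workloads, parallel machines and online arrivals. It also does not determine what the scheduler should do during inference.

Consider many unit jobs on one machine, with exact predictions arriving at time $\tau=n$. Here $\mathrm{OPT}\approx n^2/2$, so $\kappa=n\tau/\mathrm{OPT}\approx2$. Waiting costs about $3\,\mathrm{OPT}$, and RR costs about $2\,\mathrm{OPT}$. Running the jobs one at a time is optimal on this instance, but on another it could spend the whole interval on a single long job. In fact, at $\kappa=2$ the predictions are asymptotically worthless to a deterministic algorithm in the worst case. We show that a randomized algorithm can guarantee $7/4$, and no less. This is one case of the question we answer:

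*How much can a scheduler gain from predictions that arrive late?*

**Related work.** The closest results are the two bounds of Anonymous (2026), whose adversary we reuse for deterministic algorithms. Other models charge per prediction (Drygala et al., 2023; Shahout & Mitzenmacher, 2024) or supply predictions for only some jobs (Benomar & Perchet, 2024). In $\varepsilon$-clairvoyance (Gupta et al., 2025), progress bars (Benomar et al., 2025) and stochastic signals (Cosson et al., 2026), information about a job is earned by processing it. Here it arrives at a fixed clock time. Cosson et al. also go beyond pair-by-pair analysis through an integral inequality, different from ours. For predictions available at time zero, Wei & Zhang (2020), Li et al. (2026) and Benomar & Perchet (2026) study the tradeoff between consistency and robustness. The last of these switches from RR to the predicted order at one common random level, and uses the layer representation of OPT that we also use. Rozhoň (2026) obtains exact asymptotic randomized ratios for scheduling with testing. We borrow two further techniques. Exponential sizes as a hard distribution come from Motwani et al. (1994). Tuning a scheduler on a small random sample of jobs appears in Im et al. (2023) and Benomar et al. (2025).

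**Our contributions.** The main result is the exact asymptotic randomized ratio (Theorems 1 and 2). Its new ingredients are the geometric head starts and their analysis in Lemma 2. More elementary arguments give the deterministic ratio and the exact additive loss (Theorem 3). Theorem 4 determines the loss under online arrivals to within $\tau$. The table compares the guarantees for exact predictions.

| | Anonymous (2026), one machine | This paper |
|---|---|---|
| Randomized ratio | at most $1+\kappa$ | $2-(1-\kappa/4)_+^2$, tight as $n/m\to\infty$ |
| Deterministic ratio | at most $1+\kappa$ | $\min\{2,1+\kappa/2\}$, tight as $n/m\to\infty$ |
| Additive loss, batch | in $[\frac{n-1}{2}\tau,\,n\tau]$, deterministic | exact, also randomized; $\frac{n-m}{2}\tau$ if $m$ divides $n$ |
| Additive loss, arrivals | open | in $[(n-2)\tau,\,(n-1)\tau]$ for $m=1$, also randomized |

## 2 MODEL AND PRELIMINARIES

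Appendix A lists the main symbols. We write $x_+=\max\{x,0\}$. All constants hidden by $O(\cdot)$ are absolute.

**Problem definition.** A batch instance $I$ has $n$ jobs of sizes $p_j>0$, available at time $0$ on $m\le n$ identical machines. Put $\nu=n/m$. A preemptive schedule assigns rates $y_j(t)\in[0,1]$ with $\sum_jy_j(t)\le m$. Its *loss* is $\sum_jC_j-\mathrm{OPT}$, where $C_j$ is the completion time of job $j$. When $U$ jobs are unfinished, RR gives each of them rate $\min\{1,m/U\}$. Their common amount of service is its *level*.

**Predictor model.** The algorithm knows $n$, $m$ and the latency $\tau>0$. Before time $\tau$ it observes only completions. At time $\tau$ it learns all sizes. Section 3.4 treats inexact predictions. Define

$$\kappa(I)=\frac{n\tau}{\mathrm{OPT}(I)},\qquad \varphi(\kappa)=1-(1-\kappa/4)_+^2=\begin{cases}\kappa/2-\kappa^2/16,&\kappa\le4,\\1,&\kappa\ge4.\end{cases}$$

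**The benchmark.** Preemption does not lower the optimum, and SPT attains it (McNaughton, 1959; Conway et al., 1967). Explicitly, if $p_{(1)}\ge\dots\ge p_{(n)}\ge0$ and $k_p(x)=|\{j:p_j>x\}|$, then

$$\mathrm{OPT}(p)=\sum_{l=1}^n\lceil l/m\rceil\,p_{(l)}=\int_0^\infty w(k_p(x))\,dx,\qquad w(k)=\sum_{l=1}^k\lceil l/m\rceil. \tag{1}$$

We also use

$$Q(p)=\frac1{2m}\int_0^\infty k_p(x)^2dx=\frac1{2m}\sum_{i,j}\min\{p_i,p_j\},\qquad g(k)=k-\min\{1,m/k\}\,w(k),$$

with $g(0)=0$. For a given schedule, let $U(t)$ be the number of unfinished jobs and $p(t)$ the vector of residual sizes. Set

$$D(t)=\int_0^tU(u)\,du+\mathrm{OPT}(p(t))-\mathrm{OPT}(p).$$

**Lemma 1 (Loss accounting).**

(a) *The loss is at least $D(t)$, with equality if the schedule continues optimally from time $t$.*

(b) *If $0\le p'\le p$ coordinatewise, then $\mathrm{OPT}(p)-\mathrm{OPT}(p')\ge Q(p)-Q(p')$. In particular, $\mathrm{OPT}(p)\ge Q(p)$.*

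(c) *The function $g$ is non-decreasing and vanishes for $k\le m$. For $k\ge1$, we have $k/2-m\le g(k)\le k/2$ and $\frac{k}{2m}\le \frac{w(k)}k\le\frac k{2m}+1$. If $m$ divides $n$, then $g(n)=(n-m)/2$.*

(d) *Under RR, $D(t)=\int_0^tg(U(u))\,du$. The part accumulated below level $h$ is at most $\frac1{2m}\int_0^hk_p(x)^2dx$. In particular, $D(t)\le\mathrm{OPT}(p)$.*

## 3 PREDICTION COST: THEORY

We first state the matching randomized bounds. We then describe the algorithm, compare it with deterministic scheduling, and turn to prediction errors and arrivals.

### 3.1 The Exact Cost of Prediction

**Theorem 1 (Randomized upper bound).** *There is a randomized algorithm, given only $n$, $m$ and $\tau$ in advance, such that every batch instance $I$ satisfies*

$$\mathbb E\sum_jC_j\le\Big(1+\varphi(\kappa(I))+O(\nu^{-1/15})\Big)\,\mathrm{OPT}(I).$$

Appendix B proves Lemma 1 and Theorems 1 and 3. The next theorem shows that $\varphi$ cannot be lowered at any point.

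**Theorem 2 (Oblivious-adversary lower bound).** *Fix $n\ge m$, $\tau>0$ and any randomized algorithm. If the sizes are independent exponentials of rate $\lambda$, the expected loss is at least*

$$\frac{n\tau}2-\frac{\lambda m\tau^2}{4}-m\tau. \tag{2}$$

*Moreover, for every $\kappa>0$ there is a fixed instance $I$ with $\kappa(I)\le\kappa$ and*

$$\mathbb E\sum_jC_j\ge\Big(1+\varphi(\kappa)-O(\nu^{-1/3})\Big)\,\mathrm{OPT}(I).$$

*Proof.* We may assume that the algorithm continues optimally from time $\tau$. Its loss is then $D(\tau)\le n\tau$. To prove (2), fix its random bits.

Given the history up to a time $t<\tau$, the residual sizes of the unfinished jobs are independent exponentials of rate $\lambda$. They are almost surely distinct, and each job's rank among them is uniform. The function $t\mapsto\mathrm{OPT}(p(t))$ is Lipschitz. By (1), for almost every $t$ it decreases at rate $\sum_jy_j(t)\lceil\mathrm{rank}_j/m\rceil$. The history determines the rates, so this sum has conditional mean at most $\min\{m,U\}\,w(U)/U$. Hence

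$$\mathbb E D(\tau)\ge\int_0^\tau\mathbb E\,g(U(t))\,dt\ge\int_0^\tau\big(\tfrac12\mathbb EU(t)-m\big)\,dt.$$

Now fix all sizes except $p_j$. Let $\sigma$ be the service that job $j$ would receive by time $t$ if it never completed. The job completes by time $t$ exactly when $p_j\le\sigma$, and it receives service $\min\{p_j,\sigma\}$. Since $\Pr(p_j\le\sigma)=\lambda\,\mathbb E\min\{p_j,\sigma\}$, the expected number of completions is $\lambda$ times the expected work done. Thus $\mathbb EU(t)\ge n-\lambda mt$, and (2) follows.

For the second claim, it suffices to treat $\kappa\le4$ and $\gamma:=\nu^{-1/3}\le1/2$. Rescale time so that $\tau=\nu$. Take $\lambda=(1-\gamma)\kappa/4$ and put $\mu=n\tau/(4\lambda)$. With $p_{(n+1)}=0$, the spacings $p_{(k)}-p_{(k+1)}$ are independent exponentials of rates $\lambda k$, and $\mathrm{OPT}=\sum_kw(k)(p_{(k)}-p_{(k+1)})$. Lemma 1(c) gives

$$\mu\le\mathbb E\,\mathrm{OPT}\le(1+5/\nu)\mu,\qquad \operatorname{Var}(\mathrm{OPT})\le n(2\nu)^2/\lambda^2=64\mu^2/n.$$

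Let $G$ be the event $\mathrm{OPT}\ge(1-\gamma)\mu=n\tau/\kappa$. By Chebyshev's inequality, $\Pr(G^c)\le64/(n\gamma^2)\le64\gamma$. Since the loss never exceeds $n\tau$, we obtain

$$\mathbb E[\text{loss}\cdot\mathbf 1_G]\ge n\tau\Big(\frac12-\frac\kappa{16}-65\gamma\Big),\qquad \mathbb E[\mathrm{OPT}\cdot\mathbf 1_G]\le(1+O(\gamma))\frac{n\tau}\kappa.$$

So some instance in $G$ has expected loss at least $(\kappa/2-\kappa^2/16-O(\gamma))\,\mathrm{OPT}$. □

**Corollary 1 (Tightness of the randomized curve).** *The optimal randomized competitive ratio over instances with $\kappa(I)\le\kappa$ converges to $2-(1-\kappa/4)_+^2$ as $n/m\to\infty$, uniformly in $\kappa>0$.*

This follows from the two theorems because $\varphi$ is non-decreasing.

**Adversary model.** In both theorems, the instance is fixed before the algorithm draws its random bits. The lower bound applies even to an algorithm that is told $\kappa$ and the size distribution. The upper bound uses neither.

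### 3.2 Scheduling While Predictions Are Pending

Given budgets $S_1,\dots,S_n>0$, *staggered RR* moves a virtual clock $v$ from $-\max_jS_j$ to $0$. Job $j$ becomes active at $v=-S_j$ and stays active until it completes. When $a$ jobs are active, each receives rate $\min\{1,m/a\}$, and the clock advances at that same rate. Intervals with no active job are skipped. The procedure is non-clairvoyant. It gives job $j$ exactly $\min\{p_j,S_j\}$ service, and larger budgets start earlier.

For size–budget pairs $\xi=(x,s)$ and $\xi'=(x',s')$, define

$$z(\xi,\xi')=\int_{-\infty}^0\mathbf 1\{-s\le v<x-s\}\,\mathbf 1\{v<x'-s'\}\,dv+\frac{\min\{(x-s)_+,(x'-s')_+\}-\min\{x,x'\}}2.$$

The first term lies in $[0,s]$ and the second in $[-\max\{s,s'\}/2,\,0]$. Thus $|z|\le\max\{s,s'\}$.

The two indicators say that the first job is active and that the second is unfinished. Advancing the clock by $dv$ takes real time at most $(1+a/m)\,dv$. Together with Lemma 1(b), this shows that at the end of staggered RR,

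$$D\le\frac1m\sum_{i,j}z\big((p_i,S_i),(p_j,S_j)\big)+n\max_jS_j. \tag{3}$$

We draw the budgets geometrically. For $q\in(0,1)$ and $\Delta>0$, let

$$r=\frac{1-q}{1+q},\qquad\Pr(S=l\Delta)=(1-r)r^{l-1}\quad(l=1,2,\dots). \tag{4}$$

Then $\Pr(S>x)=r^{\lfloor x/\Delta\rfloor}$ for $x\ge0$.

**Lemma 2 (Geometric head starts).** *Let $X,X'$ be positive bounded random variables with common survival function $f(x)=\Pr(X>x)$. Let $S,S'$ have law (4), with all four variables independent. For every $H>0$,*

$$\mathbb E\,z\big((X,S),(X',S')\big)\le\Big(q^2+\frac{2\Delta}{qH}\Big)\frac12\int_0^Hf^2+\frac{1-q}2\,\mathbb E\min\{X,S\}.$$

*Proof.* Redefine $f$ to be zero on negative arguments. Let $A(v)=\mathbb Ef(v+S)$ and $B(v)=\Pr(v<-S)$. These are the probabilities that a job is active and that it has not yet started. Since $\Pr(v<X-S)=A(v)+B(v)$, and $B(v)=0$ for $v\ge0$,

$$\mathbb Ez=\int_{-\infty}^0AB+\int_{-\infty}^0A^2+\frac12\int_0^\infty(A^2-f^2). \tag{5}$$

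*The linear term.* For $x\ge0$,

$$\Pr(S-S'>x)=r^{\lfloor x/\Delta\rfloor}\,\mathbb E\,r^{S'/\Delta}=\frac r{1+r}\Pr(S>x)=\frac{1-q}2\Pr(S>x).$$

Substituting $x=v+S$ therefore gives

$$\int_{-\infty}^0AB=\int_0^\infty f(x)\Pr(S-S'>x)\,dx=\frac{1-q}2\,\mathbb E\min\{X,S\}. \tag{6}$$

*The quadratic terms.* By (4), for every real $v$,

$$A(v-\Delta)=(1-r)f(v)+rA(v). \tag{7}$$

Put $c=2/(1-r^2)$. For $v<0$, equation (7) reads $A(v-\Delta)=rA(v)$. Summing a geometric series gives

$$\int_{-\infty}^0A^2=\frac c2\int_{-\Delta}^0A^2. \tag{8}$$

We have $c(1-r)^2=2q$ and $cr(1-r)=1-q$. Squaring (7) thus yields the identity

$$c\big(A(v-\Delta)^2-A(v)^2\big)+A(v)^2-f(v)^2=q^2f(v)^2-\big((1-q)f(v)-A(v)\big)^2. \tag{9}$$

Integrate (9) over $[0,H]$ and drop the last square:

$$c\int_{-\Delta}^0A^2+\int_0^H(A^2-f^2)\le q^2\int_0^Hf^2+c\int_{H-\Delta}^HA^2. \tag{10}$$

The function $f$ is non-increasing on $[0,\infty)$, and $S\ge\Delta$. Hence $A\le f$ on $[H,\infty)$ and $A\le f(H)$ on $[H-\Delta,H]$. Also $f(H)^2\le H^{-1}\int_0^Hf^2$ and $c=(1+q)^2/(2q)\le2/q$. By (8) and (10), the last two terms of (5) sum to at most $(q^2+\frac{2\Delta}{qH})\frac12\int_0^Hf^2$. Adding (6) completes the proof. □

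The lemma explains the shape of the curve. Suppose that $\Delta$ makes staggered RR last about $\tau$. Up to error terms, its expected loss is then at most $q^2\,\mathrm{OPT}+(1-q)n\tau/2$. The minimum over $q\in[0,1]$ is $\varphi(\kappa)\,\mathrm{OPT}$, attained at $q=\min\{1,\kappa/4\}$. The square in (9) vanishes when $f(x)=e^{-\lambda x}$ and $\mathbb Ee^{-\lambda S}=1-q$, in agreement with Theorem 2.

Suitable values of $q$ and $\Delta$ depend on the unknown instance. Algorithm 1 estimates them from a sample.

**Algorithm 1 (Round Robin with geometric head starts).** Rescale time so that $\tau=\nu$. Put $\varepsilon=\nu^{-1/15}$, $H=\varepsilon^{-3}$ and $K=\lceil\varepsilon^{-10}\rceil$. If $\varepsilon>1/4$, run RR until time $\tau$. Otherwise follow the steps below. In every case, stop at time $\tau$ and schedule the residual jobs optimally.

1. **Warm-up.** Run RR until time $\varepsilon\tau$. If at most $n/2$ jobs remain, keep running RR and skip the other steps.
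2. **Sample.** Draw $K$ of the $n$ jobs independently and uniformly. Give each draw a slot of length $H$ on one machine, which reveals $\min\{p_j,H\}$. Let $\hat f$ be the survival function of the sample on $[0,H)$, and let $\hat M=\frac12\int_0^H\hat f^2$.
3. **Light workload.** If $\hat M\le1/4$, resume RR, ignoring the service given in Step 2.
4. **Heavy workload.** Otherwise put $q=\max\{\varepsilon,1/(4\hat M)\}$, define $r$ by (4), and let $\hat T(\Delta)=\int_0^H\hat f(x)\,r^{\lfloor x/\Delta\rfloor}dx$. If $\hat T(1/\varepsilon)\ge1$, choose $\Delta\le1/\varepsilon$ with $\hat T(\Delta)=1$. If not, put $\Delta=1/\varepsilon$. Draw independent $S_j$ from (4) and run staggered RR with budgets $\min\{S_j,H\}$, ignoring all earlier service. Idle if it ends before time $\tau$.

The required $\Delta$ exists because $\hat T$ is continuous and tends to $0$ as $\Delta\to0$. To *ignore* service means to follow the schedule that would be run had that service not been given, leaving unused any capacity assigned to a job that has really finished. This is implementable: a job's real completion reveals its size no later than its simulated completion.

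### 3.3 The Price of Determinism

**Theorem 3 (Additive loss and deterministic ratio).** *Fix $n\ge m$ and $\tau>0$.*

(a) *Running RR until time $\tau$ and then continuing optimally has loss at most $\min\{\mathrm{OPT},\,g(n)\tau\}$. Its ratio is therefore at most $\min\{2,1+\kappa(I)/2\}$.*

(b) *Every randomized algorithm has expected loss at least $g(n)\tau$ on some fixed instance.*

(c) *For every $\kappa>0$, every deterministic algorithm has ratio at least $\min\{2,1+\kappa/2\}-O(1/\nu)$ on some instance with $\kappa(I)\le\kappa$.*

The optimal worst-case additive loss is thus exactly $g(n)\tau$, with or without randomization. The benefit of randomization appears when the loss is measured against OPT. The two curves differ by $\kappa^2/16$ for $\kappa\le2$, and by $(1-\kappa/4)^2$ for $2\le\kappa\le4$. Randomization doubles the range of latencies over which predictions improve on the ratio 2.

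### 3.4 Sensitivity and Extensions

**Proposition 1 (Inexact predictions).** *Suppose that arbitrary predictions $\hat p$ arrive at time $\tau$.*

(a) *If SPT is run on the predicted residual sizes from time $\tau$, the cost bounds of Theorems 1 and 3(a) hold with the additional term $(\lceil n/m\rceil-1)\|\hat p-p\|_1$.*

(b) *On one machine, any scheduler that receives $\hat p$ at time $0$ can be converted into one that receives it at time $\tau$, at an additional cost of at most $\min\{\mathrm{OPT},(n-1)\tau/2\}$.*

For $m=1$, put $\eta=(n-1)\|\hat p-p\|_1/\mathrm{OPT}$. Waiting and then following the predictions has the guarantee $1+\eta+\kappa$ (Anonymous, 2026). Part (a) gives $1+\eta+\varphi(\kappa)+O(n^{-1/15})$. Part (b) halves the latency term of that paper's predictor-selection objective for every downstream scheduler.

With online arrivals, this halving is impossible.

**Theorem 4 (Online arrivals).** *On one machine, suppose that job $j$ is released at time $r_j$ and its size is revealed at time $r_j+\tau$. Some deterministic algorithm has loss at most $(n-1)\tau$ on every $n$-job instance. Every randomized algorithm has expected loss at least $(n-2+2^{1-n})\tau$ on some fixed $n$-job instance.*

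Both results are proved in Appendix C.

## 4 CONCLUSION

For large batches, predictions that arrive at time $\tau$ allow the competitive ratio $2-(1-\kappa/4)_+^2$ and no better. Attaining it requires randomization when $0<\kappa<4$. Under online arrivals, no policy saves more than $2\tau$ in the worst case over the loss $n\tau$ of waiting for every prediction.

The randomized curve is asymptotic. We have not optimized the exponent $1/15$, and for moderate batch sizes Theorem 3(a) gives the better guarantee. The exact ratio for finite $n$ remains open, as does the best robustness to bad predictions that is compatible with this curve.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $n,\ m,\ \nu$ | Number of jobs, number of machines, and $n/m$ |
| $\tau,\ \kappa,\ \varphi$ | Latency, $n\tau/\mathrm{OPT}$, and optimal relative loss |
| $w,\ Q,\ g$ | Layer cost of OPT, quadratic lower bound on OPT, and loss rate of RR |
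| $U(t),\ D(t)$ | Unfinished jobs at time $t$, and loss incurred by time $t$ |
| $q,\ r,\ \Delta$ | Parameters of the budget distribution (4) |
| $\varepsilon,\ H,\ K$ | Accuracy, truncation level, and sample size in Algorithm 1 |

## B DEFERRED PROOFS

### B.1 Proof of Lemma 1

*Proof.* (a) We have $\sum_jC_j=\int_0^\infty U$. The least possible value of $\int_t^\infty U$ is $\mathrm{OPT}(p(t))$.

(b) For $k'\le k$, we have $w(k)-w(k')\ge\sum_{l=k'+1}^k(l-\frac12)/m=(k^2-k'^2)/(2m)$. Integrate this using (1).

(c) Let $b=k\bmod m$ and $h(k)=b(m-b)$. Direct summation gives $w(k)=(k^2+mk+h(k))/(2m)$. Hence $g(k)=0$ for $k\le m$, and

$$g(k)=\frac{k-m}2-\frac{h(k)}{2k}\qquad(k\ge m).$$

The stated bounds follow from $0\le h(k)\le mk$. Since $h(k+1)-h(k)\le m-1$, for $k\ge m$ we have $\frac{h(k+1)}{k+1}-\frac{h(k)}k\le\frac{m-1}{k+1}<1$. So $g$ is non-decreasing.

(d) RR preserves the order of the residual sizes. By (1), it decreases $\mathrm{OPT}(p(t))$ at rate $\min\{1,m/U\}w(U)$, so $D'=g(U)$. At level $x$ we have $U=k_p(x)$. If $U\le m$, then $g(U)=0$. Otherwise $dt=U\,dx/m$, and $g(U)\,dt\le k_p(x)^2dx/(2m)$. The final claim follows from (b). □

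### B.2 Proof of Theorem 1

*Proof.* If $\varepsilon>1/4$, the loss is at most $\mathrm{OPT}\le4\varepsilon\,\mathrm{OPT}$ by Lemma 1(d). So assume $\varepsilon\le1/4$.

After rescaling, $m\tau=n$ and $n\tau=n^2/m$. Let $L$ be the loss divided by $n\tau$, and let $\omega=\mathrm{OPT}/(n\tau)$. Define

$$\Psi(x)=\min_{0\le q\le1}\Big\{q^2x+\frac{1-q}2\Big\}=\begin{cases}x,&0\le x\le1/4,\\ \frac12-\frac1{16x},&x\ge1/4.\end{cases}$$

This function is non-decreasing and 1-Lipschitz, and $\Psi(\omega)=\omega\,\varphi(1/\omega)$. It suffices to prove

$$\mathbb EL\le\Psi(\omega)+O(\varepsilon\omega). \tag{11}$$

**The warm-up.** Suppose at most $n/2$ jobs remain at time $\varepsilon\tau$. Lemma 1(c,d) gives

$$L\le\min\{\omega,\ \varepsilon/2+1/4\}\le(1+2\varepsilon)\min\{\omega,1/4\}\le\Psi(\omega)+2\varepsilon\omega.$$

Whether this happens depends only on the instance. From now on, assume that it does not.

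Put $f(x)=k_p(x)/n$ and $M=\frac12\int_0^Hf^2$. More than $n/2$ jobs survive the warm-up, and each has received service at least $(m/n)\varepsilon\tau=\varepsilon$. Thus $f>1/2$ on $[0,\varepsilon]$. With Lemma 1(b), this gives

$$\varepsilon/8\le M\le\omega. \tag{12}$$

**The sample.** Step 2 lasts $KH\le2\varepsilon^{-13}=2\varepsilon^2\tau$, so it ends at a time $t_0\le2\varepsilon\tau<\tau$. Let $\delta=\int_0^H|\hat f-f|$. Each $\hat f(x)$ has mean $f(x)$ and variance at most $1/(4K)$. Consequently,

$$\mathbb E\delta\le\frac H{2\sqrt K}\le\frac{\varepsilon^2}2,\qquad|\hat M-M|\le\delta,\qquad\Psi(\hat M)\le\Psi(\omega)+\delta. \tag{13}$$

We condition on the sample and prove

$$\mathbb E[L\mid\text{sample}]\le\Psi(\omega)+O(\varepsilon\omega+\delta+\varepsilon^2). \tag{14}$$

This implies (11), because $\mathbb E\delta\le\varepsilon^2\le8\varepsilon\omega$ by (12) and (13).

In each case below we analyze a comparison schedule in which the ignored service is never given. Up to time $\tau$, the real schedule gives each job at least as much cumulative service. After time $\tau$ it is optimal. Its cost is therefore at most that of the comparison schedule, however the latter continues.

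**Light workload.** The comparison schedule is RR with a pause of length $KH$, continued optimally from time $\tau$. The pause contributes at most $2\varepsilon^2$ to $L$. By Lemma 1(d), the levels below $H$ contribute at most $M$. Total work before time $\tau$ is at most $n$, so once the level reaches $H$ we have $U\le n/H$. The higher levels thus contribute at most $1/(2H)\le\varepsilon^2$. Since $\hat M=\Psi(\hat M)$ in this case,

$$L\le M+3\varepsilon^2\le\Psi(\omega)+2\delta+3\varepsilon^2,$$

which proves (14).

**Heavy workload.** The comparison schedule idles until time $t_0$ and runs staggered RR to its end. It then idles until time $\tau$, if that time has not passed, and continues optimally. Its loss has three parts. All expectations below are conditional on the sample.

*(i) The initial idle period* contributes at most $2\varepsilon$ to $L$.

*(ii) Staggered RR.* Let $X$ be uniform on $p_1,\dots,p_n$, and let $S$ be independent with law (4). Define

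$$T=\mathbb E\min\{X,S,H\}=\int_0^Hf(x)\,r^{\lfloor x/\Delta\rfloor}dx,\qquad\beta=\mathbb E\big[S\,\mathbf 1\{S>H\}\big].$$

Then $|T-\hat T(\Delta)|\le\delta$, so $\mathbb E\min\{X,S\}\le T+\beta\le1+\delta+\beta$.

We have $1-r\ge q\ge\varepsilon$ and $H/\Delta\ge\varepsilon^{-2}$. Hence $\Pr(S>H)\le e^{1-1/\varepsilon}$. By memorylessness, $\mathbb E[S\mid S>H]\le H+\Delta/(1-r)\le2\varepsilon^{-3}$. Therefore $\beta=O(\varepsilon)$.

Apply (3) to the capped budgets, take expectations, and divide by $n^2/m$. We compare the result with $\mathbb Ez((X,S),(X',S'))$, where $(X',S')$ is an independent copy of $(X,S)$. There are three corrections.

- The last term of (3) contributes at most $H/\nu=\varepsilon^{12}$.
- In the $n$ diagonal terms, the two budgets coincide. Replacing them by independent ones changes the normalized sum by at most $2H/n\le2\varepsilon^{12}$, because $|z|\le H$.
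- Removing the caps changes $z$ only when $\max\{S,S'\}>H$, and then by at most $2\max\{S,S'\}$. The expected change is at most $4\beta$.

Since $2\Delta/(qH)\le2\varepsilon$, Lemma 2 bounds the expected contribution of this part by

$$q^2M+\frac{1-q}2+2\varepsilon\omega+\delta+O(\varepsilon).$$

Let $\hat q=1/(4\hat M)$, the minimizer defining $\Psi(\hat M)$. If $q=\hat q$, the first two terms sum to at most $\Psi(\hat M)+\delta$. Otherwise $q=\varepsilon>\hat q$, and they sum to at most $\varepsilon^2\omega+(1-\hat q)/2\le\varepsilon^2\omega+\Psi(\hat M)$. By (13), part (ii) contributes at most $\Psi(\omega)+O(\varepsilon\omega+\delta+\varepsilon)$.

*(iii) The final idle period.* Let $W=\sum_j\min\{p_j,S_j,H\}$, and let $U_{\mathrm{end}}$ be the number of jobs that staggered RR leaves unfinished. That stage lasts at least $W/m=\tau W/n$. The contribution to $L$ is thus at most

$$\frac{U_{\mathrm{end}}}n\Big(1-\frac Wn\Big)_+ .$$

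If $\hat T(\Delta)=1$, then $W/n$ has mean $T\ge1-\delta$ and standard deviation at most $H/\sqrt n\le\varepsilon$. The expected contribution is at most $\delta+\varepsilon$. Otherwise $\Delta=1/\varepsilon$, and every unfinished job has received service at least $1/\varepsilon$. Then $U_{\mathrm{end}}\le\varepsilon W$, and the contribution is at most $\varepsilon\frac Wn(1-\frac Wn)_+\le\varepsilon$.

The three parts sum to at most $\Psi(\omega)+O(\varepsilon\omega+\delta+\varepsilon)$. Finally, $1<4\hat M\le4(\omega+\delta)$ in the heavy case, so $\varepsilon\le4\varepsilon\omega+4\delta$. This proves (14). □

### B.3 Proof of Theorem 3

*Proof.* Part (a) follows from Lemma 1(a,c,d).

(b) Assign the sizes $2\tau,4\tau,\dots,2n\tau$ by a uniformly random permutation. No job completes by time $\tau$, so the services $s_j\le\tau$ given by then are independent of the permutation. They also leave the order of the sizes unchanged. By (1),

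$$\mathbb ED(\tau)=n\tau-\frac{w(n)}n\,\mathbb E\sum_js_j\ge n\tau-\frac{m\tau\,w(n)}n=g(n)\tau.$$

Some permutation achieves at least this average.

(c) We use the adversary of Anonymous (2026). Let $s$ be the service vector at time $\tau$ when no job completes. Set $p_j=s_j+y$ for some $y>0$. Then $\mathrm{OPT}(p)=\mathrm{OPT}(s)+y\,w(n)$ and $D(\tau)=n\tau-\mathrm{OPT}(s)$. The assignment of multipliers in (1) is no worse than a uniformly random one, so

$$\mathrm{OPT}(s)\le\frac{w(n)}n\,m\tau\le n\tau\Big(\frac12+\frac1\nu\Big).$$

We can therefore choose $y>0$ with $\mathrm{OPT}(p)=n\tau\max\{1/\kappa,\ 1/2+2/\nu\}$. Then $\kappa(I)\le\kappa$, and

$$\frac{D(\tau)}{\mathrm{OPT}(p)}\ge\Big(\frac12-\frac1\nu\Big)\min\Big\{\kappa,\frac2{1+4/\nu}\Big\}\ge\min\{\kappa/2,1\}-O(1/\nu).\qquad\square$$

## C DEFERRED THEORY

### C.1 Sensitivity to Prediction Error

*Proof of Proposition 1.* Let $s_j$ be the service given to job $j$ by time $\tau$.

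(a) Sort the unfinished jobs by $\hat p_j-s_j$ and assign them cyclically to the machines. Let $\hat\alpha_j$ be the resulting multipliers in (1), and let $\alpha_j$ be those of the true residual order. Both lie in $[1,\lceil n/m\rceil]$. The rearrangement inequality gives $\sum_j(\hat\alpha_j-\alpha_j)(\hat p_j-s_j)\le0$. The extra cost is therefore

$$\sum_j(\hat\alpha_j-\alpha_j)(p_j-s_j)\le\sum_j(\hat\alpha_j-\alpha_j)(p_j-\hat p_j)\le(\lceil n/m\rceil-1)\|\hat p-p\|_1.$$

(b) Run RR until time $\tau$, then simulate the given scheduler from its start. If it has given job $j$ service $e_j(u)$ by simulated time $u$, keep the real service equal to $\max\{s_j,e_j(u)\}$. Advance $u$ so that the machine never idles.

Let $d_{ij}$ be the service of job $i$ when $j$ completes, plus the service of $j$ when $i$ completes. Every single-machine schedule costs at least $\sum_jp_j+\sum_{i<j}d_{ij}$, with equality if it never idles.

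If $i$ or $j$ completes by time $\tau$, the real $d_{ij}$ equals $2\min\{p_i,p_j\}=2\min\{s_i,s_j\}$. The simulated one is at least half of this. Otherwise $s_i=s_j$, and the two jobs complete in the simulated order. The real $d_{ij}$ then exceeds the simulated one by at most $s_i$. So the total extra cost is at most

$$\sum_{i<j}\min\{s_i,s_j\}\le\min\{\mathrm{OPT},(n-1)\tau/2\}.\qquad\square$$

### C.2 Online Arrivals

*Proof of Theorem 4.* Shortest Remaining Processing Time (SRPT) minimizes total completion time on one machine with release dates and preemption (Schrage, 1968). Write $C_j^*$ for its completion times.

*Upper bound.* At time $t$, the algorithm can compute which job SRPT ran at time $t-\tau$. It runs that job if there is one and it is unfinished. Otherwise it runs any available job. Then $C_j\le C_j^*+\tau$ for every $j$. Neither schedule idles while work is available, so they have the same makespan. The job that SRPT completes last therefore satisfies $C_j\le C_j^*$. The loss is at most $(n-1)\tau$.

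*Lower bound.* Rescale so that $\tau=1$, and release job $j$ at time $j-1$. With independent uniform signs $\sigma_j\in\{-1,+1\}$, set

$$p_1=2n\cdot2^n,\qquad p_j=\min_{i<j}p_i+2n\cdot2^{n-j}\sigma_j\quad(2\le j\le n).$$

By induction, for $j\ge2$ the two smallest sizes among jobs $1,\dots,j$ differ by $2n\cdot2^{n-j}$, and one of them is $p_j$. All sizes are distinct positive multiples of $2n$. So, up to time $n$, no schedule completes a job or changes the order of the residual sizes. During $[j-1,j]$, SRPT runs the smallest of jobs $1,\dots,j$.

Let $P_i=\{l:p_l\le p_i\}$. Let $d_i(t)$ be the service that SRPT has given to $P_i$ by time $t$, minus the service that the algorithm has given to it. The optimal continuation from time $n$ completes job $i$ at time $n$ plus the residual work of $P_i$. The loss is therefore at least $\sum_id_i(n)$. Moreover, $d_i$ is non-decreasing on $[r_i,n]$, because SRPT serves $P_i$ throughout that interval.

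Let $Z_j$ be the same service difference at time $j$, taken for the smallest of jobs $1,\dots,j$ alone. For $j\ge2$, let $i(j)$ be the second smallest of these jobs. Among jobs $1,\dots,j-1$, the set $P_{i(j)}$ contains only the smallest. Since $r_{i(j)}\le j-1$,

$$d_{i(j)}(n)\ge d_{i(j)}(j-1)=Z_{j-1}.$$

The jobs $i(2),\dots,i(n)$ have strictly decreasing sizes, so they are distinct. The one remaining job is the smallest overall, and its term $d_i(n)$ equals $Z_n$. Hence the loss is at least $\sum_{j=1}^nZ_j$.

Let $x_j$ be the service that the algorithm gives job $j$ during $[j-1,j]$. The sign $\sigma_j$ is independent of $(x_j,Z_{j-1})$, because $p_j$ is revealed only at time $j$. If $\sigma_j=-1$, then $Z_j=1-x_j$. If $\sigma_j=+1$, then $Z_j\ge Z_{j-1}+x_j$. Therefore

$$\mathbb EZ_j\ge\tfrac12(1+\mathbb EZ_{j-1}).$$

Since $Z_1\ge0$, we obtain $\mathbb EZ_j\ge1-2^{1-j}$. Summing gives expected loss at least $n-2+2^{1-n}$. Some fixed choice of signs achieves at least this average. □
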